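# Stationary Points of Unbiased Alignment with Noisy Preferences: A Threshold in the Reward Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The URM and UDPO losses of Wang et al. (2026) are *downward compatible*: on a single comparison, any upper bound on the flip rate yields the correct optimum. However, these losses are nonconvex, and training on many coupled comparisons only promises a stationary point. We show that whether such a point can be trusted depends on the range $R$ allowed to the rewards. Consider $n$ responses, about $d$ comparisons per response, and arbitrary instance-dependent flip rates below the assumed bound. If $R\log R\le cd$, then **every** stationary point misorders at most an $O(1/R+R/d)$ fraction of the pairs. The term $1/R$ is necessary, and for dense data the restriction on $R$ is sharp up to a constant. Once $R\ge Cn/\log n$, **any prescribed ranking**, including the reverse of the truth, is close to a local minimum, even when the flip rate is known exactly.

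## 1. Introduction

Preference labels are often wrong, and the chance of an error varies from one comparison to another. Wang et al. (2026) address this with the Unbiased Reward Model (URM) loss and its policy version, UDPO. They show that the expected loss of a comparison decreases in the correct margin whenever the flip rate is at most the assumed rate $\hat\eta$. One conservative parameter therefore covers every instance.

This guarantee treats one margin at a time. A reward model assigns a single number to each response, so its margins are coupled, and it usually sees at most one label per pair. The URM gradient also vanishes on badly misranked pairs. That protects the model from wrong labels, but it could equally protect a wrong ranking from correct labels. We therefore ask: *does downward compatibility hold at the points where training can stop?*

We answer this for tabular rewards confined to $[0,R]$. We view the gradient as a flow between responses. Downward compatibility says that the expected flow runs from better to worse, and stationarity says that the flow is conserved. When enough responses have nearby rewards, these two facts force the global order to be nearly correct. When the range is too wide, each response interacts with so few others that the noise can support any order.

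Our contributions are:

- We prove that all stationary points of the empirical URM and UDPO objectives have ranking error $O(1/R+R/d)$ when $R\log R\le cd$. Projected gradient descent reaches this error from any initialization.
- For dense comparisons, we locate an all-or-nothing transition at $R\asymp n/\log n$. Across it, the error of the worst local minimum changes from $o(1)$ to $1-o(1)$.
- We give an instance on which every stationary point has error $\Omega(1/R)$. On the same instance, the standard, label-smoothed and rDPO losses have constant error for every $R$.
- For complete data, we show that coordinatewise minimizers at a suitable range place every response within $O(\log n)$ positions of its true rank.

## 2. Related Work

**Alignment with Noisy Preferences.** URM is a forward loss correction in the sense of Patrini et al. (2017), while rDPO (Chowdhury et al., 2024) is a backward correction for a known flip rate. Nishimori et al. (2025) study symmetric losses, and An et al. (2026) relate the sigmoid loss to Kemeny aggregation. Like those of Wang et al. (2026), their guarantees for nonconvex losses concern population optima. Ours concern all stationary points of the empirical objective.

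**Pairwise Losses and Their Landscapes.** Convex pairwise losses can be inconsistent even at low noise (Duchi et al., 2013), and the standard reward loss orders responses by Borda count (Siththaranjan et al., 2024). Chen et al. (2026) study nearly stationary regions of high error in AUC optimization.

The closest positive result is due to Diakonikolas et al. (2020). They show that stationary points of a sigmoid surrogate learn halfspaces under bounded instance-dependent noise, and we borrow from them the goal of controlling all stationary points. Their proof needs features whose two-dimensional projections have well-behaved densities. Comparison vectors $e_i-e_j$ do not have this property.

**Noisy Sorting.** Our data model is the noisy sorting model. With complete data, Braverman and Mossel (2008) obtain maximum displacement $O(\log n)$ by a combinatorial algorithm. Mao et al. (2018) show that the minimax fraction of misordered pairs is of order $1/d$. Graf et al. (2024) give efficient procedures under strong stochastic transitivity. We do not improve these statistical rates. Our subject is the landscape of a training loss in this model, for which we know of no earlier guarantee or threshold.

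## 3. Preliminary

**URM and UDPO.** Fix $a\in(0,1)$ and let $\hat\eta=a/(1+a)$. Both methods apply the loss
$$
\ell(u)=-\log\frac{e^u+a}{e^u+1},\qquad g(u):=-\ell'(u)=\frac{(1-a)e^u}{(e^u+a)(e^u+1)},
$$
to the reward margin $u$ of the recorded winner. The loss decreases from $\log(1/a)$ to $0$, and $|g'|,|g''|\le g\le e^{-|u|}/a$. Downward compatibility is the inequality
$$
(1-\eta)g(u)-\eta g(-u)\ \ge\ h(u):=\frac{(1-a)^2e^u}{(1+e^u)(e^u+a)(1+ae^u)}>0\qquad(0\le\eta\le\hat\eta).\tag{1}
$$
Indeed, the left side decreases in $\eta$ and equals $h(u)$ at $\eta=\hat\eta$.

Throughout, $c$ and $C$ denote positive constants that depend only on $a$ and may change between occurrences. "With high probability" means with probability tending to one as $n\to\infty$.

**Noisy Preference Model.** A prompt has responses $[n]=\{1,\dots,n\}$. We name them so that $i$ is truly better than $j$ exactly when $i>j$. Independently for each pair $i>j$, a label is collected with probability $p$ and is flipped with probability $\eta_{ij}\le\hat\eta$. The rates $\eta_{ij}$ are otherwise arbitrary. We write $d=np$, and set $W_{ij}=1$ if $i$ is recorded as beating $j$ and $W_{ij}=0$ otherwise.

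**Objective.** For $R\ge2$ we consider
$$
L(r)=\frac1p\sum_{i\ne j}W_{ij}\,\ell(r_i-r_j),\qquad r\in[0,R]^n .
$$
This is the URM objective. It is also the UDPO objective for the policy $\pi(y_i)\propto\pi_{\rm ref}(y_i)e^{r_i/\beta}$, so all our results apply to both.

A vector $v$ is *normal* at $r$ if $v_i\ge0$ where $r_i=R$, $v_i\le0$ where $r_i=0$, and $v_i=0$ elsewhere. The point $r$ is *$\zeta$-stationary* if $\|\nabla L(r)+v\|_1\le\zeta$ for some normal $v$. It is *stationary* if this holds with $\zeta=0$. Every local minimizer is stationary.

**Ranking Error.** Let $\operatorname{err}(r)$ be the fraction of pairs $i>j$ with $r_i\le r_j$. Let $\operatorname{rk}(i)$ be the position of $r_i$ in increasing order, with ties broken against the truth. The inequality of Diaconis and Graham (1977) states that
$$
\tbinom n2\operatorname{err}(r)\le\sum_i|\operatorname{rk}(i)-i|\le2\tbinom n2\operatorname{err}(r).\tag{2}
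$$

## 4. The Landscape of Unbiased Alignment

We first treat moderate reward ranges and then wide ones. All proofs are in Appendix A.

### 4.1 Moderate Ranges: Every Stationary Point Is Accurate

**The Gradient as a Flow.** The entries of $-\nabla L(r)$ are the row sums of the antisymmetric matrix
$$
F_{ij}=p^{-1}\big[W_{ij}\,g(r_i-r_j)-W_{ji}\,g(r_j-r_i)\big].\tag{3}
$$
Let $\bar F$ be the same expression with $\mathbb EW$ in place of $W$. We write $F(S,T)=\sum_{i\in S,j\in T}F_{ij}$ for matrices and $f(S)=\sum_{i\in S}f_i$ for vectors.

Divide the range into $M=\lceil R\rceil$ bins by setting $b(i)=\max\{1,\lceil r_i\rceil\}$ and $V_b=\{i:b(i)=b\}$. For a set $Q$ of bins, let $V_Q=\bigcup_{b\in Q}V_b$. The largest bin size is $\rho=\max_b|V_b|\ge n/(2R)$.

**Definition 4.1.** A point $r$ with $\rho\ge2$ is *$\varepsilon$-balanced* if there are antisymmetric matrices $F$ and $\bar F$, not necessarily those of (3), such that:

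- **(a)** $h(r_i-r_j)\le\bar F_{ij}\le e^{-|r_i-r_j|}/a$ for all $i>j$;
- **(b)** $|(F-\bar F)(S,T)|\le\varepsilon\rho^2e^{-|b-b'|/2}$ for all $S\subseteq V_b$ and $T\subseteq V_{b'}$;
- **(c)** the vector $f$ of row sums of $F$ satisfies $\|f-v\|_1\le\varepsilon\rho^2$ for some normal $v$.

For a *cut* $m\in\{0,\dots,n\}$, let $A_m=\{i:i>m\}$ and $B_m=\{i:i\le m\}$. The following deterministic lemma finds a reward threshold that nearly separates these two sets.

**Lemma 4.2.** *There is $\varepsilon_0(a)>0$ such that every $\varepsilon$-balanced point with $\varepsilon\le\varepsilon_0$ has the following properties.*

1. *$\rho\le Cn/R$, and $f(S)\le C\rho^2$ for every $S$.*
2. *For every cut $m$ and interval $Q$ of bins, both $F(A_m\cap V_Q,B_m)$ and $F(A_m,B_m\cap V_Q)$ are at most $C\rho^2$.*
3. *There are integers $0=z_0\le\dots\le z_n=M$ such that $\bar F(\{i\},B_m)\ge c\rho$ for each $i\in A_m$ with $b(i)\le z_m$, and $\bar F(A_m,\{i\})\ge c\rho$ for each $i\in B_m$ with $b(i)>z_m$. We call these responses* misplaced at $m$ *and denote their number by $E_m$.*
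4. *Any $t$ consecutive bins contain at least $c\rho t-C\rho$ responses. At most $C\rho(1+\varepsilon t)$ of them are misplaced at a given cut.*
5. *$|A_m\triangle\{i:\operatorname{rk}(i)>m\}|\le2E_m$.*

The main difficulty is that the errors in (b) can add up over many bins to far more than the total flow. We show that they cannot accumulate into a reversal, because any reversal must pass through a region where $A_m$ and $B_m$ mix.

**From Expected to Observed Labels.** Stationary points depend on the data, so we need bounds that are uniform in $r$.

**Lemma 4.3.** *With probability at least $1-n^{-3}$, the matrices of (3) satisfy the following for all $R\in[2,n]$ with $\xi:=R\log R/d\le1$ and all $r\in[0,R]^n$.*

1. *Condition (b) holds with $\varepsilon=C\sqrt\xi$.*
2. *Let $0\le z_1\le\dots\le z_n\le M$ be integers, and put $H=n+\sum_i\log(1+|b(i)-z_i|)$. For all sets $S_b\subseteq V_b$ and $T_b\subseteq[n]$, with $s=\sum_b|S_b|$,*
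$$
\Big|\sum_b(F-\bar F)(S_b,T_b)\Big|\le C\big(\sqrt{\rho sH/p}+H/p\big).
$$

Here $H$ is a description length for the bin assignment. Few misplaced responses make $H$ small, and a small $H$ leaves room for few misplaced responses. Combining the two bounds gives our main result.

**Theorem 4.4.** *With probability at least $1-n^{-3}$, the following holds for all $R\ge2$ with $R\log R\le cd$. Every $c(n/R)^2$-stationary point $r$ of $L$ satisfies*
$$
\operatorname{err}(r)\le C\Big(\frac1R+\frac Rd\Big).
$$

The only assumption on the flip rates is the condition $\eta_{ij}\le\hat\eta$ of Wang et al. (2026), with equality allowed. The theorem also covers constant $d$. For large $d$, the choice $R=\sqrt d$ gives error $O(d^{-1/2})$.

**Corollary 4.5.** *Suppose also that $d\ge\log n$. Run projected gradient descent on $L$ with step size $a/(16n)$ for $\lceil CR^4\rceil$ steps, and return the endpoint of the shortest step. With high probability, the output satisfies the bound of Theorem 4.4 for every initialization.*

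### 4.2 Wide Ranges: Any Ranking Is Nearly a Local Minimum

Theorem 4.4 allows a few responses to be far from their true positions. The next lemma rules this out when no single reward can be moved with much gain.

A *complete labeling* is an antisymmetric matrix $Y$ with off-diagonal entries $\pm1$. Its objective is $L_Y(r)=\sum_{Y_{ij}=1}\ell(r_i-r_j)$. Let $\kappa=1-2\hat\eta$.

**Lemma 4.6.** *There is $\varepsilon_1(a)>0$ with the following property. Let $r$ be $\varepsilon_1$-balanced, and let $Y$ be a complete labeling such that*
$$
\sum_{j\in J}\operatorname{sign}(i-j)\,Y_{ij}\ge\kappa|J|/2-\rho\tag{4}
$$
*for every $i$ and every interval $J\subseteq[n]$ that does not contain $i$. Suppose that no change of one reward within $[0,R]$ lowers $L_Y$ by more than $\rho$. Then $\max_i|\operatorname{rk}(i)-i|\le C\rho$.*

We apply this lemma to a false ranking. The noise lets us arrange the responses, close to any desired order, so that all labels within logarithmic distance agree with the arrangement. If the range is wide, the other labels are too far away in reward to dislodge it.

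**Theorem 4.7.** *Fix $p\in(0,1]$ and $\eta_0>0$, and suppose that $\eta_0\le\eta_{ij}\le\hat\eta$ for all pairs. There is $C_*=C_*(a,p,\eta_0)$ such that the following holds with high probability for any permutation $\tau$ chosen in advance. For every $R\ge C_*n/\log n$, the objective $L$ has a local minimizer with*
$$
\max_i|\operatorname{rk}(i)-\tau(i)|\le4\sqrt n .
$$
*In particular, some local minimizer has $\operatorname{err}(r)\ge1-O(n^{-1/2})$.*

For fixed $p$, Theorems 4.4 and 4.7 determine the threshold up to a constant factor. If $R\to\infty$ and $R\le cpn/\log n$, every stationary point orders almost all pairs correctly. If $R\ge C_*n/\log n$, some local minimizer orders almost all pairs incorrectly. This happens even when every $\eta_{ij}$ equals $\hat\eta$.

### 4.3 Further Theoretical Analysis

**Coordinatewise Minimizers.** Call $r$ a *coordinatewise minimizer* if no change of a single reward lowers $L$. Just below the threshold, these points match the maximum displacement of Braverman and Mossel (2008).

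**Corollary 4.8.** *Let $p=1$ and $2\le R\le cn/\log n$. With high probability, every coordinatewise minimizer satisfies $\max_i|\operatorname{rk}(i)-i|\le Cn/R$. At the largest permitted $R$, this is $O(\log n)$.*

**Residual Bias and Convex Baselines.** Consider annotators who favor a style that is unrelated to quality. In the *style instance*, $n$ is even and the odd responses have the favored style. For $i>j$, we set $\eta_{ij}=\hat\eta$ if $i$ is even and $j$ is odd, and $\eta_{ij}=0$ otherwise.

The usual convex losses all have the form
$$
\ell_\lambda(u)=\log\big(2\cosh(u/2)\big)-\lambda u,\qquad\lambda>0 .
$$
The standard loss has $\lambda=\frac12$. Label smoothing and rDPO with parameter $\epsilon<\frac12$ have $\lambda=\frac{1-2\epsilon}2$ and $\lambda=\frac1{2(1-2\epsilon)}$, respectively.

**Theorem 4.9.** *On the style instance, the following hold with high probability.*

1. *If $R\ge C$ and $R\log R\le cd$, every stationary point of $L$ has $\operatorname{err}(r)\ge c/R$.*
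2. *If $p=1$ and $\ell$ is replaced by any $\ell_\lambda$, every stationary point has $\operatorname{err}(r)\ge c$, for every $R$.*

Thus the worst-case error of URM is $\Theta(1/R)$ for $C\le R\le\sqrt d$. Part 2 is a consequence of the known Borda behavior of these losses, and we include it for comparison. Widening the range removes the annotators' bias under URM, but not under these baselines.

## 5. Conclusion

Downward compatibility extends from a single comparison to every stationary point of the empirical objective, provided the reward range suits the amount of data. A narrow range leaves a bias of order $1/R$, while for dense data a range beyond order $n/\log n$ admits arbitrary rankings as approximate local minima.

Our results are theoretical and concern tabular rewards. We have not shown that the term $R/d$ is necessary, or that the threshold $d/\log d$ remains sharp when $p\to0$.

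## Impact Statement

Our analysis suggests that the reward range should be chosen together with the noise parameter. It gives no guarantee for neural reward models or deployed systems.

## A. Proofs

Write $U_y=\{i:b(i)>y\}$ and $D_y=[n]\setminus U_y$. Suppose that functions $k_j$ satisfy $|k_j(u)|,|k_j'(u)|\le\lambda e^{-|u|/2}$. Summing bin by bin gives, for all real $x,x'$,
$$
\sum_j|k_j(x-r_j)-k_j(x'-r_j)|\le C\lambda\rho\min\{1,|x-x'|\}.\tag{5}
$$

### Proof of Lemma 4.2

**Step 1: local masses.** Let $N_y(S)=\sum_be^{-|b-y|}|S\cap V_b|$, which is at most $3\rho$. For $\lambda>0$, choose an integer $w(\lambda)\ge1$ with $\sum_{|j|>w(\lambda)}e^{-|j|}\le\lambda/2$. Then
$$
N_y(S)\ge\lambda\rho\ \Longrightarrow\ |S\cap V_b|\ge\lambda\rho/6\ \text{ for some $b$ with }|b-y|\le w(\lambda).\tag{6}
$$
Summing conditions (a) and (b) over bins gives
$$
|F(S,T)|\le CN_y(S)N_y(T)+C\varepsilon\rho^2\qquad(S\subseteq U_y,\ T\subseteq D_y),\tag{7}
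$$
$$
|(F-\bar F)(S,T)|\le C\varepsilon\rho^2\qquad(S\subseteq V_b,\ T\subseteq[n]).\tag{8}
$$

The normal vector $v$ is nonnegative on $V_M$, nonpositive on $V_1$, and zero elsewhere. Put $P=v(V_M)$. For $1\le y<M$, antisymmetry gives $F(U_y,D_y)=f(U_y)$, which is within $\varepsilon\rho^2$ of $P$. Since $\sum_yN_y([n])\le3n$, one such $y$ has $N_y([n])\le6n/R$. By (7),
$$
P\le C(n/R)^2+C\varepsilon\rho^2\le C\rho^2.\tag{9}
$$

**Step 2: the flow carried by the better responses.** Fix a cut, and write $A=A_m$ and $B=B_m$. Define
$$
I(0)=-v(A\cap V_1),\qquad I(y)=F(A\cap U_y,A\cap D_y)\quad(1\le y<M),\qquad I(M)=v(A\cap V_M).
$$
Then $I(0)\ge0$ and $I(M)\le P$. Splitting the row sums over $A\cap V_y$ according to their destination gives
$$
I(y)-I(y-1)=F(A\cap V_y,B)-(f-v)(A\cap V_y)\qquad(1\le y\le M).\tag{10}
$$
For $1\le y<M$ we also have $F(U_y,D_y)-I(y)=F(B\cap U_y,D_y)+F(A\cap U_y,B\cap D_y)$. By (7) and (8), there is therefore a constant $C_1$ such that, with $\nu=C_1\varepsilon\rho^2$,
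$$
I(y)-I(y-1)\ge\bar F(A\cap V_y,B)-\nu\ge-\nu\qquad(1\le y\le M),\tag{11}
$$
$$
|I(y)|\le C_1\rho N_y(A)+\nu,\qquad|P-I(y)|\le C_1\rho N_y(B)+\nu\qquad(1\le y<M).\tag{12}
$$

**Step 3: $I$ is almost nondecreasing.** We claim that for every $\delta>0$, if $\varepsilon$ is small enough in terms of $a$ and $\delta$, then
$$
I(y')\ge I(y)-9\delta\rho^2\qquad(0\le y\le y'\le M).\tag{13}
$$
Put $\lambda=\delta/(2C_1)$, $w=w(\lambda)$ and $c_\delta=(\lambda/6)^2\min_{|u|\le2w+1}h(u)$. Take $\varepsilon$ so small that $(2w+1)\nu<\min\{\delta,c_\delta\}\rho^2$.

Suppose that (13) fails. The interval $[I(y'),I(y)-\delta\rho^2]$ is then longer than $8\delta\rho^2$. It therefore contains a number $x$ at distance at least $2\delta\rho^2$ from both $0$ and $P$. Let $y^*$ be the first index after $y$ with $I(y^*)\le x$. Each step lowers $I$ by at most $\nu$, so
$$
y^*-y>2w+1\qquad\text{and}\qquad x<I(y^*-w)<x+\delta\rho^2 .
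$$

Thus $I(y^*-w)$ is at distance at least $\delta\rho^2$ from $0$ and from $P$. By (12), both $N_{y^*-w}(A)$ and $N_{y^*-w}(B)$ are at least $\lambda\rho$. By (6), there are bins $b,b'\in[y^*-2w,y^*]$ with $|A\cap V_b|\ge\lambda\rho/6$ and $|B\cap V_{b'}|\ge\lambda\rho/6$. Condition (a) gives $\bar F(A\cap V_b,B)\ge c_\delta\rho^2$. Summing (11), we obtain
$$
I(y^*)-I(y^*-2w-1)\ge c_\delta\rho^2-(2w+1)\nu>0 .
$$
This contradicts $I(y^*)\le x<I(y^*-2w-1)$ and proves (13). In particular, for every cut and every $y$,
$$
-9\delta\rho^2\le I(y)\le P+9\delta\rho^2.\tag{14}
$$

**Step 4: properties 1 and 2.** Choose a cut that splits a largest bin $V_b$ as evenly as possible. Since $\rho\ge2$, we have $\bar F(A\cap V_b,B)\ge c_0\rho^2$, where $c_0=\frac19\min_{|u|\le1}h(u)$. Fix $\delta=c_0/60$, and require also that $\nu\le c_0\rho^2/12$. By (11) and (14), $c_0\rho^2-\nu\le P+18\delta\rho^2$. Hence
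$$
P\ge c_0\rho^2/2\qquad\text{and}\qquad9\delta\rho^2\le P/3.\tag{15}
$$
For small $\varepsilon$, comparing (15) with (9) gives $\rho\le Cn/R$. Also $f(S)\le P+\varepsilon\rho^2\le C\rho^2$. This proves property 1.

For any cut, summing (10) over $Q$ and using (14) gives $F(A\cap V_Q,B)\le C\rho^2$. The other quantity in property 2 exceeds this one by
$$
F(A\setminus V_Q,B\cap V_Q)-F(A\cap V_Q,B\setminus V_Q).
$$
This splits into four flows across the two ends of $Q$, and each is $O(\rho^2)$ by (7).

**Step 5: property 3.** For a given cut, let $z\in\{0,\dots,M-1\}$ be maximal such that $I(y)\le2P/3$ for all $1\le y\le z$. By (13) and (15), $I(y)\ge P/3$ for $z<y<M$. Then (12) gives a constant $c_2>0$ such that, for $1\le y<M$,
$$
N_y(B_m)\ge c_2\rho\ \text{ if }y\le z,\qquad N_y(A_m)\ge c_2\rho\ \text{ if }y>z.\tag{16}
$$
Since $N_M(S)\ge N_{M-1}(S)/e$, this extends to $y=M$ after we divide $c_2$ by $e$ and, if $z=M-1$, replace $z$ by $M$.

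Now let $z_m\le M$ be maximal such that $N_y(B_m)\ge c_2\rho$ for all $1\le y\le z_m$. Then $z_m\ge z$, so (16) holds with $z_m$ in place of $z$. The sequence $z_m$ is nondecreasing. We have $z_0=0$ and $z_n=M$ because $B_0$ and $A_n$ are empty. Applying (16), (6) and (a) at the bin of a misplaced response proves property 3.

**Step 6: properties 4 and 5.** Let $Q$ consist of $t$ consecutive bins. By (16),
$$
c_2\rho t\le\sum_{y\in Q}N_y([n])\le3|V_Q|+C\rho .
$$
Suppose that $V_Q$ contains $s$ misplaced members of $A_m$. Property 2 for $Q\cap[1,z_m]$, property 3 and (8) give $c\rho s\le C\rho^2+C\varepsilon\rho^2t$. Members of $B_m$ are treated in the same way. This proves property 4.

Finally, $|A_m\triangle U_{z_m}|=E_m$. The sets $U_{z_m}$ and $\{\operatorname{rk}>m\}$ are nested, and their sizes differ by at most $E_m$. This proves property 5. ∎

### Proof of Lemma 4.3

For a fixed set $\mathcal E$ of ordered pairs, let $X(\mathcal E)=p^{-1}\sum_{(i,j)\in\mathcal E}(W_{ij}-\mathbb EW_{ij})$. Grouping the $W_{ij}$ by unordered pair gives at most $|\mathcal E|$ independent Bernoulli variables, each of mean at most $p$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
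$$
|X(\mathcal E)|\le\sqrt{2|\mathcal E|x/p}+x/p.\tag{17}
$$
We impose (17) on two families of sets.

The first family consists of all $S\times T$ with $|S|,|T|\le k$, for each $k\in[n]$, and uses $x=6k\log(en/k)$. There are at most $(en/k)^k$ sets of size at most $k$. The failure probability is thus at most $2\sum_k(en/k)^{-4k}\le2n(en)^{-4}$.

The second family is indexed by a map $b:[n]\to[n]$, a nondecreasing $z\in\{0,\dots,n\}^n$, an integer $q$ with $|q|<n$, and sets $S,T\subseteq[n]$. It uses
$$
\mathcal E=\{(i,j)\in S\times T:b(i)-b(j)=q\},\qquad x=8H .
$$
There are at most $4^n$ choices of $z$ and $8^n$ choices of $(q,S,T)$. For each $z$,
$$
\sum_be^{-8H}\le e^{-8n}\Big(\sum_{j\in\mathbb Z}(1+|j|)^{-2}\Big)^n\le3^ne^{-8n}.
$$
The failure probability is thus at most $2\cdot96^ne^{-8n}\le2e^{-3n}$. The two failure probabilities sum to at most $n^{-3}$.

To pass from sets to flows, put $t_i=r_i-b(i)+1\in[0,1]$. On pairs with $b(i)-b(j)=q$, each weight $g(\pm(r_i-r_j))$ has the form $\Gamma(t_i,t_j)$, where $\Gamma(t,t')=g(\pm(q+t-t'))$. We have
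$$
\Gamma(t,t')=\Gamma(0,0)+\int_0^t\partial_1\Gamma(u,0)\,du+\int_0^{t'}\partial_2\Gamma(0,u')\,du'+\int_0^t\!\!\int_0^{t'}\partial_1\partial_2\Gamma .
$$
This writes $\Gamma$ as a mixture of indicators $\mathbf 1[t\ge u]\,\mathbf 1[t'\ge u']$. The mixing measure is signed, depends only on $q$ and the sign, and has total variation at most $Ce^{-|q|}$.

In part 1, each indicator selects a rectangle with sides at most $\rho$. Since $\rho\ge n/(2R)$, the first family with $k=\rho$ has $x/p\le C\xi\rho^2$. So (17) bounds each rectangle by $C\sqrt\xi\rho^2$, and integrating proves part 1.

In part 2, each indicator at offset $q$ selects a set of the second family with at most $\rho s$ pairs. Applying (17), integrating, and summing over $q$ proves part 2. ∎

### Proof of Theorem 4.4

Work on the event of Lemma 4.3. If the constant $c$ in the theorem is small, then $R\le n/4$, so $\rho\ge2$. By (1) and Lemma 4.3(1), the point $r$ is then $\varepsilon_0$-balanced for the matrices of (3). Take the thresholds $z_m$ from Lemma 4.2, and use them to define $H$.

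**Counting misplaced responses.** Partition the bins into intervals $Q_1,\dots,Q_l$, and choose a cut $m_k$ for each interval. Let $s$ be the total, over $k$, of the number of responses in $V_{Q_k}$ that are misplaced at $m_k$.

For $b\in Q_k$, apply Lemma 4.3(2) with $T_b=B_{m_k}$ and with $S_b$ the set of misplaced members of $A_{m_k}\cap V_b$. Do the same with the roles of $A$ and $B$ exchanged. Properties 2 and 3 of Lemma 4.2 give
$$
c\rho s\le C\rho^2l+C\sqrt{\rho sH/p}+CH/p .
$$
Since $\rho\asymp n/R$, this yields
$$
s\le C\,(nl/R+HR/d).\tag{18}
$$

**Bounding $H$.** For an integer $1\le t\le M$, partition the bins into $\lceil M/t\rceil$ intervals of at most $t$ bins each. For one such interval $Q=[y_1,y_2]$, let $m$ be the least cut with $z_m\ge y_2$, and let $m'$ be the greatest cut with $z_{m'}<y_1$. Consider $i\in V_Q$.

- If $z_i\ge b(i)+t$, then $i\ge m$. So either $i=m$, or $i$ is misplaced at $m$.
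- If $z_i\le b(i)-t$, then $i\le m'$. So $i$ is misplaced at $m'$.

Two applications of (18) give
$$
\#\{i:|b(i)-z_i|\ge t\}\le C\,(n/t+HR/d).
$$
For an integer $x\ge0$, the number of values $t=1,2,4,\dots$ with $t\le x$ is at least $\log(1+x)$. Summing the last display over these $t\le M$ gives $H\le Cn+C\xi H$. For small $c$, it follows that $H\le Cn$.

**Conclusion.** Now (18) with $l=1$ gives $E_m\le Cn(1/R+R/d)$ for every cut. By property 5,
$$
\sum_i|\operatorname{rk}(i)-i|=\sum_m|A_m\triangle\{\operatorname{rk}>m\}|\le Cn^2(1/R+R/d).
$$
The theorem follows from (2). ∎

### Proof of Corollary 4.5

By the Chernoff bound, with high probability every response has at most $8d$ comparisons. Then $0\le L\le Cn^2$, and $\nabla L$ is $\Lambda$-Lipschitz with $\Lambda=16n/a$.

A projected step $r\mapsto r^+$ of size $1/\Lambda$ lowers $L$ by at least $\frac\Lambda2\|r^+-r\|_2^2$. The vector $v=-\nabla L(r)-\Lambda(r^+-r)$ is normal at $r^+$, and $\|\nabla L(r^+)+v\|_2\le2\Lambda\|r^+-r\|_2$. For the shortest of $T$ steps, this gives
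$$
\|\nabla L(r^+)+v\|_1\le C\sqrt{n\cdot\Lambda n^2/T}\le Cn^2/\sqrt T .
$$
Theorem 4.4 applies once $T$ is a large enough multiple of $R^4$. ∎

### Proof of Lemma 4.6

Take $\varepsilon_1\le\varepsilon_0$. Let $T$ be the largest value of $|b(i)-z_m|$ over all pairs $(i,m)$ with $i$ misplaced at $m$, and let $T=0$ if there are none. By property 4 of Lemma 4.2, every cut has
$$
E_m\le E:=C\rho(1+\varepsilon_1T).
$$
We show that $T\le C$, and may assume $T\ge1$.

Suppose first that the maximum is attained at $i\in A_m$, so that $b(i)=z_m-T$. Let $Z=\{j:b(i)<b(j)\le z_m\}$, and raise $r_i$ to $\min\{z_m,R\}$. Since $\ell(u)=\log(1/a)\mathbf 1[u<0]+O(e^{-|u|})$, this lowers $L_Y$ by $\log(1/a)\sum_{j\in Z}Y_{ij}+O(\rho)$. The hypothesis therefore gives $\sum_{j\in Z}Y_{ij}\le C\rho$.

With $m_1=|D_{b(i)}|$, we have $Z=\{\operatorname{rk}>m_1\}\setminus U_{z_m}$. By property 5, this set differs in at most $3E$ elements from the interval $J=A_{m_1}\setminus A_m$, which lies below $i$. By (4) and property 4,
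$$
C\rho\ \ge\ \kappa|Z|/2-\rho-5E\ \ge\ (c-C\varepsilon_1)\rho T-C\rho .
$$
So $T\le C$ if $\varepsilon_1$ is small.

If instead the maximum is attained at $i\in B_m$, lower $r_i$ to $z_m$. The same argument applies to $-Y_{ij}$, with $Z=\{j:z_m<b(j)<b(i)\}$, $m_1=|D_{b(i)-1}|$ and $J=A_m\setminus A_{m_1}$.

For $i>j$, the cut $m=j$ gives $b(i)\ge z_j-T\ge b(j)-2T$. So the two members of a misordered pair are at most $2T$ bins apart. Each response thus belongs to at most $(4T+1)\rho$ misordered pairs, and this number bounds its displacement. ∎

### Proof of Theorem 4.7

**Step 1: a locally consistent arrangement.** We use the successive matching method of Alon and Füredi (1992). Let
$$
K=\Big\lfloor\frac{\log n}{8\log(1/(p\eta_0))}\Big\rfloor .
$$
Divide the positions $1,\dots,n$ into consecutive blocks of length between $\sqrt n$ and $3\sqrt n$. Divide each block into residue classes modulo $2K+1$. We process these classes one at a time, filling the positions of a class $Z$ with the responses $\tau^{-1}(Z)$.

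Say that response $i$ *fits* position $x\in Z$ if, for every response already placed within distance $K$ of $x$, its label against $i$ is present and prefers the higher position. This has probability at least $(p\eta_0)^{2K}\ge n^{-1/4}$. Distinct pairs $(i,x)$ involve disjoint sets of labels, none of which was examined earlier. So these events are independent given the past.

Let $N=|Z|\ge\sqrt n/(2K+1)-1$. If the fitting pairs contain no perfect matching, Hall's theorem gives a set of responses and a set of positions, of total size $N+1$, with no fitting pair between them. This has probability at most
$$
2\sum_{s=1}^{\lceil N/2\rceil}N^{2s}\exp(-sNn^{-1/4}/2)=o(1/n).
$$
So with high probability every class can be filled. Each response $i$ is then within $3\sqrt n$ positions of $\tau(i)$.

Rename the responses by their positions. After this renaming, $W_{ij}=1$ whenever $0<i-j\le K$. The rest of the proof is deterministic.

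**Step 2: a modified objective.** Let $Y_{ij}=\operatorname{sign}(i-j)$. Up to an additive constant,
$$
pL(r)=L_Y(r)-\sum_{i-j>K}\psi_{ij}(r_i-r_j).
$$
Here $\psi_{ij}=0$ if the label agrees with $Y$, $\psi_{ij}=\ell$ if it is missing, and $\psi_{ij}(u)=\ell(u)-\ell(-u)+\log(1/a)$ if it disagrees. In each case, $|\psi_{ij}(u)|,|\psi_{ij}'(u)|\le2e^{-u}/a$ for $u\ge0$.

Let $G\ge1$ be a large constant depending only on $a$. Let $\chi$ be a smooth nondecreasing function with $\chi'\le2$ that equals $0$ on $(-\infty,G-1]$ and $1$ on $[G,\infty)$. Put $k_{ij}=\chi\psi_{ij}$ for $i-j>K$, and $k_{ij}=0$ for the other pairs. Then, for all $u$,
$$
|k_{ij}(u)|,\ |k_{ij}'(u)|\le Ce^{-G/2}e^{-|u|/2}.\tag{19}
$$
Let $r$ be a global minimizer on $[0,R]^n$ of
$$
\tilde L=L_Y-\Psi,\qquad\Psi(r)=\sum_{i>j}k_{ij}(r_i-r_j).
$$

**Step 3: $r$ follows the arrangement.** We claim that
$$
\rho\le\max\{1,Cn/R\}\qquad\text{and}\qquad\max_i|\operatorname{rk}(i)-i|\le C\rho.\tag{20}
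$$
The rule for breaking ties does not matter here, since it affects ranks by at most $\rho$.

Suppose that $\rho\ge2$. For $i>j$, take $\bar F_{ij}=g(r_i-r_j)$ and $F_{ij}=\bar F_{ij}+k_{ij}'(r_i-r_j)$, and extend both antisymmetrically. The row sums of $F$ are $-\nabla\tilde L(r)$, which is normal at $r$. By (1) and (19), $r$ is $\varepsilon_1$-balanced when $G$ is large.

By (5), changing one reward alters $\Psi$ by at most $Ce^{-G/2}\rho\le\rho$. Such a change therefore lowers $L_Y$ by at most $\rho$. Condition (4) is immediate for this $Y$. Lemmas 4.2 and 4.6 now give (20).

Suppose instead that $\rho=1$, so that the rewards are distinct. If $x=r_j-r_{j+1}>0$ for some $j$, exchange these two rewards. This lowers $L_Y$ by exactly $\ell(-x)-\ell(x)\ge c\min\{1,x\}$. By (5), it alters $\Psi$ by at most $Ce^{-G/2}\min\{1,x\}$. For large $G$ this contradicts minimality. So the rewards are increasing, and (20) holds.

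**Step 4: the modification is inactive.** By (20), the ratio $K/\rho$ exceeds any given constant once $C_*$ and $n$ are large. If $i-j>K$, then $\operatorname{rk}(i)-\operatorname{rk}(j)\ge K-C\rho$. Each bin holds at most $\rho$ responses, so
$$
r_i-r_j\ge K/\rho-C>G .
$$
Hence $\tilde L-pL$ is constant near $r$, and $r$ is a local minimizer of $L$. In the original naming, each rank differs from $\tau(i)$ by at most $3\sqrt n+O(\log n)\le4\sqrt n$.

For the last claim, take $\tau(i)=n+1-i$. Every pair with $i-j>8\sqrt n$ is then misordered. ∎

### Proof of Corollary 4.8

A coordinatewise minimizer is stationary. By (1) and Lemma 4.3, it is $\varepsilon_1$-balanced if $c$ is small.

Take $Y=W-W^{\top}$, so that $L_Y=L$. The summands in (4) are independent signs with mean at least $\kappa$. By Hoeffding's inequality, their sum is below $\kappa|J|/2-x$ with probability at most $e^{-\kappa x}$. Take $x=n/(2R)\le\rho$, and apply a union bound over the at most $n^3$ pairs $(i,J)$. For small $c$, condition (4) holds with high probability. Lemmas 4.6 and 4.2 finish the proof. ∎

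### Proof of Theorem 4.9

**Part 1.** On the event of Lemma 4.3, every stationary point is $\varepsilon$-balanced with $\varepsilon=C\sqrt\xi$. Let $S$ be the set of odd responses. Since $F(S,S^c)=f(S)$, property 1 of Lemma 4.2 and (8) give
$$
\bar F(S,S^c)\le C\rho^2+C\varepsilon\rho^2M.\tag{21}
$$

Let $F^0$ be the antisymmetric matrix with $F^0_{ij}=g(r_i-r_j)$ for $i>j$, and let $k(u)=g(u)+g(-u)$. On the style instance,
$$
\bar F(S,S^c)=F^0(S,S^c)+\hat\eta\sum_{j\text{ odd},\ i\text{ even},\ j<i}k(r_i-r_j).
$$
Put $\omega=\sum_{s\le n/2}\min\{1,|r_{2s}-r_{2s-1}|\}$. In both terms on the right, discard the pairs $\{2s-1,2s\}$ and replace each even index $2s$ by $2s-1$. This preserves the order of every remaining pair. By (5), it changes the total by $O(\rho\omega+n)$.

The first term becomes $F^0(S,S)=0$. The second becomes at least $c\sum_b\binom{|S\cap V_b|}2\ge cn^2/R-Cn$. Comparing with (21) and dividing by $n^2/R$, we obtain
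$$
c\le C\,(\omega/n+R/n+1/R+\varepsilon).
$$
The hypotheses make the last three terms small. Hence $\omega\ge c_3n$ for a constant $c_3>0$.

Let $\Sigma=\sum_i|\operatorname{rk}(i)-i|$, and let $t\ge1$ be an integer. At most $\Sigma/t$ of the pairs $\{2s-1,2s\}$ contain a response displaced by more than $t$. For every other pair, both ranks lie in $[2s-1-t,\,2s+t]$. Each gap between consecutive sorted rewards lies in at most $t+1$ of these windows, and the gaps sum to at most $R$. Thus
$$
\omega\le2tR+\Sigma/t .
$$
Take $t=\lfloor c_3n/(4R)\rfloor$, which is at least $1$ when the constant $c$ in the hypothesis is small. This gives $\Sigma\ge cn^2/R$, and (2) completes the proof.

**Part 2.** Let $w_i$ be the number of recorded wins of response $i$. The negative gradient of the objective has entries
$$
f_i=\lambda(2w_i-n+1)-\tfrac12\sum_{l}\tanh\big((r_i-r_l)/2\big).
$$
At a stationary point, $r_i>r_j$ implies $f_i\ge0\ge f_j$, and therefore $w_i>w_j$.

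For $j$ odd and $i$ even with $0<i-j\le\hat\eta n/4$,
$$
\mathbb Ew_j-\mathbb Ew_i=\hat\eta(n+1)/2-(1-\hat\eta/2)(i-j)\ge\hat\eta n/4 .
$$
By Hoeffding's inequality, with high probability every $w_i$ is within $\sqrt{n\log n}$ of its mean. For large $n$, all these pairs then have $w_j>w_i$, and hence $r_i\le r_j$. There are at least $cn^2$ such pairs. ∎
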